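\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf System Level Disturbance Reachable Sets Can Converge\\
Polynomially Slowly in the FIR Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System level disturbance reachable sets (SL-DRS) are tubes for robust model
predictive control that are generated by finite impulse responses (FIR) of
length $N$. This paper asks how fast the smallest constraint scaling that admits
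such a tube approaches its infinite horizon value. We consider controllable
plants whose constraint and disturbance sets are compact convex neighborhoods of
the origin. We show that the gap is always summable in $N$, hence $o(1/N)$. It
is exponentially small if the constraints are polytopic and no group of
constrained outputs has an invariant zero on the unit circle. The exponent one
is sharp: for every $a>1$, two double integrators with a suitable non-polytopic
state constraint have a gap of order at least $N^{-a}$. Polytopes alone do not
restore exponential convergence. For every sufficiently large $a$, five triple
integrators with suitable polytopic data have a gap of exact order $N^{-a}$. In
these last instances a linear controller satisfies the constraints, but no
stationary closed loop with exponentially fading memory does, whether linear or
nonlinear.
\end{abstract}

\section{INTRODUCTION}
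Tube-based model predictive control (MPC) handles bounded disturbances by
reserving part of the state and input constraints for the deviation from a
nominal plan. Classical schemes generate this reserve from a fixed feedback
gain~\cite{Chisci2001,Mayne2005}. System level schemes optimize the closed-loop
response to the disturbance instead~\cite{Anderson2019,Sieber2021}. Sieber,
Zanelli, Bennani, and Zeilinger~\cite{Sieber2022} require this response to
vanish after $N$ steps. Under this finite impulse response (FIR) constraint,
finitely many system level disturbance reachable sets (SL-DRS) cover all future
deviations, and the MPC problem needs only a positively invariant terminal set.

In this paper, we study what the FIR constraint costs. It lowers the largest
noise level for which a tube fits into the constraints, and the loss disappears
as $N\to\infty$. Its rate determines the horizon, and thus the size of the
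optimization problem, needed to operate near the critical noise level. One might
expect an exponential rate, since the plant is controllable and every state and
input is bounded. We show that this is false in general.

\textit{Contributions:} We consider controllable linear plants with additive
disturbances and compact convex data. The loss is always summable in $N$
(Theorem~\ref{th:sum}). It is exponentially small for polytopic constraints
without invariant zeros on the unit circle (Theorem~\ref{th:exp}). The main
results are lower bounds. For a plant with four states and a convex state
constraint, the loss can be of order at least $N^{-a}$ for any given $a>1$. A
polytope with $O(\log M)$ facets reproduces this for all $N\le M$
(Theorem~\ref{th:convex}). For a plant with fifteen states and fixed polytopes,
which is the setting of~\cite{Sieber2022}, the loss can have exact order
$N^{-a}$ for any sufficiently large $a$ (Theorem~\ref{th:poly}). There, a
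polynomial lower bound also holds for nonlinear closed loops with finite memory
(Proposition~\ref{pr:nonlinear}). The slow instances are specially constructed,
and we do not claim that they are typical.

\textit{Related Work:} Invariant sets built from deadbeat responses appear
in~\cite{Rakovic2007}, and related tightenings are used
in~\cite{Schildbach2023}. The closest rate result is the FIR suboptimality bound
of system level synthesis~\cite[Theorem~4.7]{Anderson2019}, discussed
in~\cite{Fisher2022}. It is exponential and starts from an optimal response that
decays exponentially. Our examples show that optimal tubes need not have such a
response. For box disturbances and symmetric polytopic constraints, tube design
is a multi-block $\ell_1$ problem, in which FIR truncation is a standard
convergent approximation~\cite{Dahleh1995}; see also~\cite{Hurak2006}. Zeros on
the unit circle can prevent an $\ell_1$ infimum from being
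attained~\cite{Vidyasagar1991}, and slow convergence is then easy to produce. For
instance, removing a position offset of a double integrator in $N$ steps takes
fuel of order $1/N$. Compact constraints exclude this mechanism, because they
force the infimum to be attained. To our knowledge, subexponential convergence
has not been shown in their presence. Our upper bounds use familiar tools:
deadbeat truncation, the Smith form, and a scale separation argument in the
spirit of bounds on scaled projections~\cite{Stewart1989}. The geometrically
spaced switching times in Theorem~\ref{th:poly} resemble those of Fuller's
phenomenon~\cite{Zelikin1994}, but they spread out instead of accumulating.

Section~\ref{sec:prelim} defines the FIR gap. Section~\ref{sec:upper} bounds it
from above, and Section~\ref{sec:lower} constructs the slow instances.
Section~\ref{sec:concl} lists the remaining questions.

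\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Notation and Basic Definitions}
We write $(x,u)$ for stacked vectors or matrices, $e_i$ for unit vectors, $\one$
for the vector of ones, and $h_{\mathcal S}$ for the support function of a set
$\mathcal S$. Inequalities, absolute values, and $z_-=\max\{-z,0\}$ are
entrywise. For a sequence, $\|\cdot\|_1$ is the sum of the norms of its terms.
The relation $f\lesssim g$ means $f\le Cg$ with a constant $C$ that may depend on
the instance, but not on horizons or time indices. We write $f\asymp g$ if
$f\lesssim g\lesssim f$.

We consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t)
\end{equation}
with $x(t)\in\X\subset\R^n$, $u(t)\in\U\subset\R^m$, and $w(t)\in\W$. A
\emph{trajectory} is a solution $\xi_t=(x_t,u_t)$ of the undisturbed system.
\begin{assumption}\label{as:main}
The pair $(A,B)$ is controllable. The sets $\X,\U,\W$ are compact and convex, and
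each has the origin in its interior.
\end{assumption}

\subsection{System Level Disturbance Reachable Sets}
\begin{definition}[Response and tube]
A \emph{response} is a summable sequence $\Phi^j=(\Phi_x^j,\Phi_u^j)$, $j\ge0$,
with
\[
\Phi_x^0=I,\qquad \Phi_x^{j+1}=A\Phi_x^j+B\Phi_u^j .
\]
It has \emph{FIR horizon} $N$ if $\Phi^j=0$ for all $j\ge N$. Its \emph{tube}
consists of the sets
\[
\F_x(\Phi)=\bigoplus_{j\ge0}\Phi_x^j\W,\qquad
\F_u(\Phi)=\bigoplus_{j\ge0}\Phi_u^j\W .
\]
\end{definition}
For FIR horizon $N$, these are the last elements of the SL-DRS sequences
in~\cite{Sieber2022}. The tightening of a constraint with normal
$c\in\R^{n+m}$ is
\[
J(c;\Phi)=\sum_{j\ge0}h_\W\big((\Phi^j)^\top c\big).
\]
Normals that act only on the state are padded with zeros.

\subsection{The FIR Gap}
\begin{definition}[Level and FIR gap]
The \emph{level} $\gamma(\Phi)$ of a response is the least $\gamma$ with
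$\F_x(\Phi)\subseteq\gamma\X$ and $\F_u(\Phi)\subseteq\gamma\U$. Let $\gamma_N$
be the infimum of the level over responses with FIR horizon $N$, and let
$\gamma_\infty$ be the infimum over all responses. The \emph{FIR gap} is
\[
\eps_N=\gamma_N-\gamma_\infty,\qquad N\ge n .
\]
\end{definition}
The offline tube design problem of~\cite[Section~IV-B]{Sieber2022} is feasible
for the disturbance set $\theta\W$ exactly when $\theta\le1/\gamma_N$. Thus
$\eps_N$ measures the tolerance to noise that is lost through the FIR
constraint.

\section{UPPER BOUNDS ON THE FIR GAP}\label{sec:upper}
In this section, we bound the gap by cutting off an optimal response. Fix a gain
$K$ with $(A+BK)^n=0$. For a response $\Phi$, let $\Phi_{[s]}$ agree with $\Phi$
for $j<s$ and continue as
\begin{equation}\label{eq:splice}
\Phi_{[s]}^{s+j}=(I,K)(A+BK)^j\Phi_x^s,\qquad j\ge0 .
\end{equation}
This response has FIR horizon $s+n$, and the part \eqref{eq:splice} has norm
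$\lesssim\|\Phi_x^s\|$.

\begin{theorem}\label{th:sum}
Under Assumption~\ref{as:main}, $\gamma_\infty$ is attained, and every optimal
response satisfies
\begin{equation}\label{eq:cut}
\eps_{s+n}\lesssim\|\Phi_x^s\|,\qquad s\ge0 .
\end{equation}
In particular, $\sum_{N\ge n}\eps_N<\infty$ and $\eps_N=o(1/N)$.
\end{theorem}
\begin{proof}
We have $\gamma(\Phi)=\sup_{c\ne0}J(c;\Phi)/h_{\X\times\U}(c)$. By
Assumption~\ref{as:main}, $h_\W(z)\asymp\|z\|$ and
$h_{\X\times\U}(c)\asymp\|c\|$, so $\gamma(\Phi)\asymp\|\Phi\|_1$. A minimizing
sequence therefore has an entrywise convergent subsequence. By Fatou's lemma,
its limit is a response of level $\gamma_\infty$. The same argument shows that
$\gamma_N$ is attained. All terms of $J$ are nonnegative, so
$\gamma(\Phi_{[s]})-\gamma(\Phi)\lesssim\|\Phi_x^s\|$, which gives
\eqref{eq:cut}. Hence $\eps_N$ is summable. It is also nonincreasing, so
$N\eps_N\to0$.
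\end{proof}

Now let $\X\times\U=\{\xi\mid c_r^\top\xi\le1,\ r=1,\dots,n_c\}$. For an index
set $\mathcal I$, let $C_{\mathcal I}$ have the rows $c_r^\top$,
$r\in\mathcal I$, and define
\[
R_{\mathcal I}(z)=
\begin{bmatrix}\,[\,A-zI\quad B\,]\,\\ C_{\mathcal I}\end{bmatrix}.
\]
\begin{theorem}\label{th:exp}
Let Assumption~\ref{as:main} hold with polytopes $\X$ and $\U$. If, for every
$\mathcal I$, the rank of $R_{\mathcal I}(z)$ is constant on $|z|=1$, then
$\eps_N\lesssim\lambda^N$ for some $\lambda<1$.
\end{theorem}
\begin{proof}
\textit{Reproducing outputs:} We claim that for every $\mathcal I$ and every
summable trajectory $\xi$ with $x_0=0$, there is another such trajectory $\xi'$
with
\begin{equation}\label{eq:hoffman}
C_{\mathcal I}\xi'=C_{\mathcal I}\xi,\qquad
\|\xi'\|_1\lesssim\|C_{\mathcal I}\xi\|_1 .
\end{equation}
These trajectories correspond to summable sequences $\nu=u-Kx$, with equivalent
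norms. The map from $\nu$ to $C_{\mathcal I}\xi$ is multiplication by a matrix
polynomial $P$ in the delay $1/z$, and
$\operatorname{rank}R_{\mathcal I}=n+\operatorname{rank}P$ on the unit circle.
Write $P=V_1SV_2$ in Smith form, with unimodular $V_1,V_2$. The nonzero diagonal
entries of $S$ have no roots on the circle, so their reciprocals have absolutely
convergent Laurent series there. Let $\Pi$ project onto the corresponding
coordinates. Then $\nu'=V_2^{-1}\Pi V_2\nu$ satisfies $P\nu'=P\nu$ and
$\|\nu'\|_1\lesssim\|P\nu\|_1$, which proves the claim.

\textit{Decay:} Among the optimal responses, choose one that minimizes
$\sum_rJ(c_r;\Phi)$. It exists by the compactness argument above. Fix $s$ and put
\[
E=\Phi-\Phi_{[s]},\quad b=\|\Phi_x^s\|,\quad b_r=\|c_r^\top E\|_1 .
\]
Let $R>1$ and suppose that $\max_rb_r>R^{n_c}b$. Then one of the intervals
$(R^ib,R^{i+1}b]$, $0\le i<n_c$, contains no $b_r$. Set
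$\mathcal I=\{r\mid b_r\le R^ib\}$. Applying \eqref{eq:hoffman} to the columns of
$E$ from time $s$ on gives $E'$ with $\|E'\|_1\lesssim R^ib$.

Compare the response $\Phi'=\Phi_{[s]}+E'$ with $\Phi$. They agree before time
$s$, and they have the same tightening for $r\in\mathcal I$. For
$r\notin\mathcal I$, the terms $j\ge s$ contribute at most $C_1R^ib$ to
$J(c_r;\Phi')$. They contribute more than $C_2R^{i+1}b-C_3b$ to $J(c_r;\Phi)$.
The positive constants $C_1,C_2,C_3$ do not depend on $R$ or $s$. For large $R$,
this contradicts the choice of $\Phi$.

Hence $\max_rb_r\lesssim b$. Since the $c_r$ span $\R^{n+m}$, we obtain
$\sum_{j\ge s}\|\Phi^j\|\lesssim\|\Phi^s\|$ for all $s$. The tail sums thus
contract by a fixed factor in each step, and \eqref{eq:cut} completes the proof.
\end{proof}

\begin{remark}
The rank condition fails for the set of input constraints whenever $A$ has an
eigenvalue on the unit circle. It therefore fails for every plant with an
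integrator, including the numerical example of~\cite{Sieber2022}. This failure
alone does not imply slow convergence.
\end{remark}

\section{SLOWLY CONVERGING SL-DRS}\label{sec:lower}
In this section, we start from a slowly decaying trajectory and fit the
constraints tightly around the tube that it generates. We then show by duality
that no FIR tube fits much better than a truncation would suggest.

\subsection{Instances Generated by a Reference Trajectory}
Let $\xi_t^*=(x_t^*,u_t^*)$, $t\ge t_0$, be a summable trajectory whose states
span $\R^n$. Choose times $s_1=t_0,s_2,\dots,s_n$ such that the states
$g_l=x^*_{s_l}$ form a basis, and let
\begin{equation}\label{eq:W}
\W=\Big\{\sum_{l=1}^n\theta_lg_l\ \Big|\ |\theta_l|\le1\Big\}.
\end{equation}
A response is equivalent to the $n$ trajectories
$\xi^l_t=\Phi^{t-s_l}g_l$, $t\ge s_l$, and
\[
J(c;\Phi)=\sum_l\sum_{t\ge s_l}|c^\top\xi_t^l| .
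\]
Let $\Phi^*$ be the response for which all of them follow the reference. Define
\[
\Sigma(\Phi)=\sum_l\sum_{t\ge s_l}\xi^l_t,\qquad
V(c;\Phi)=\sum_l\sum_{t\ge s_l}(c^\top\xi_t^l)_- .
\]
The identity $|z|=z+2z_-$ gives the following estimate.
\begin{lemma}\label{lem:violation}
If $J(c;\Phi)\le(1+\eps)J(c;\Phi^*)$, then
\begin{multline*}
c^\top\big(\Sigma(\Phi)-\Sigma(\Phi^*)\big)+2V(c;\Phi)\\
\le2V(c;\Phi^*)+\eps J(c;\Phi^*).
\end{multline*}
\end{lemma}

\subsection{Convex State Constraints}
Consider two double integrators, with state $x=(p,v)$ and
\begin{equation}\label{eq:double}
p^+=p+v,\qquad v^+=v+u,\qquad p,v,u\in\R^2 .
\end{equation}
\begin{theorem}\label{th:convex}
Let $1<a_1<a_2$. For the plant \eqref{eq:double}, there are a parallelotope $\W$,
a box $\U$, and a convex set $\X$, all symmetric and satisfying
Assumption~\ref{as:main}, such that $\gamma_\infty=1$ and
\[
N^{-a_2}\lesssim\eps_N\lesssim N^{-a_1},\qquad N\ge4 .
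\]
For every $M\ge4$, there is also a symmetric polytope $\X_M$ with $O(\log M)$
facets, lying between $\X$ and its bounding box, with the following property. If
$\X_M$ replaces $\X$, then $\gamma_\infty=1$ and the lower bound holds for
$4\le N\le M$, with a constant independent of $M$.
\end{theorem}
\begin{proof}
\textit{Construction:} Let $\lambda_i=a_i\ln2$ and
$\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$. Choose $k_0\ge1$ with
$t_0=2^{k_0}>\lambda_2$. Call the times $2^k\le t<2^{k+1}$ \emph{block} $k$, and
put $\sigma_t=2^{-k}$ there. Define the reference by
\[
p^*_{t_0}=\one,\qquad v_t^*=-\sigma_t\Lambda p_t^* .
\]
Over block $k$, the entry $p^*_i$ is multiplied by
$(1-\lambda_i2^{-k})^{2^k}=2^{-a_i}\exp(O(2^{-k}))$. Hence
$p^*_{i,t}\asymp t^{-a_i}$, and the reference is summable. The ratio
$\rho_t=p^*_{1,t}/p^*_{2,t}$ is strictly increasing. The states in block $k$
therefore span the graph of $-2^{-k}\Lambda$, and two such graphs span $\R^4$.

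Take $\W$ from \eqref{eq:W}, $\X=\F_x(\Phi^*)$, and any symmetric box
$\U\supseteq\F_u(\Phi^*)$. Every response has $\sum_tv_t^l=-p^*_{s_l}$, so the
$v$-part of $\Sigma(\Phi)$ does not depend on $\Phi$. Since $v^*_{1,t}<0$, no
response has a smaller tightening than $\Phi^*$ in the direction of $v_1$. Thus
$\gamma_\infty=1$, and \eqref{eq:cut} gives the upper bound.

For the lower bound, let $\Phi$ have FIR horizon $N$ and level $1+\eps$. Let
$\Delta\in\R^2$ be the $p$-part of $\Sigma(\Phi)-\Sigma(\Phi^*)$.

\textit{Bounding $\Delta$:} For $L\ge k_0$ and $i=1,2$, consider the normals
\begin{equation}\label{eq:pin}
c^\top x=-v_i\pm2^{-L}\lambda_ip_i .
\end{equation}
On the reference they take the values $(\sigma_t\pm2^{-L})\lambda_ip^*_{i,t}$,
which are negative only after block $L$. Hence
$V(c;\Phi^*)\lesssim2^{-La_i}$. Applying Lemma~\ref{lem:violation} with both
signs yields
\begin{equation}\label{eq:Delta}
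|\Delta_i|\lesssim2^{-L(a_i-1)}+2^L\eps .
\end{equation}

\textit{A dual trajectory:} Define $r_t\in\R^2$ and normals $c_t$ by
\begin{align*}
r_t&=\big(1/(\lambda_1p^*_{1,t}),\ -1/(\lambda_2p^*_{2,t})\big),\\
c_t^\top x&=r_{t+1}^\top(v+\sigma_t\Lambda p).
\end{align*}
Since $(I-\sigma_t\Lambda)r_{t+1}=r_t$, every trajectory satisfies
$c_t^\top x_t=r_{t+1}^\top p_{t+1}-r_t^\top p_t$. The trajectory $\xi^1$ starts
at $x^*_{t_0}$ and vanishes from time $t_0+N$ on. Therefore
\begin{equation}\label{eq:telescope}
\sum_{t=t_0}^{t_0+N-1}c_t^\top x^1_t=-\kappa,\qquad
\kappa=\frac1{\lambda_1}-\frac1{\lambda_2}>0 .
\end{equation}
On the other hand, for all $s,t\ge t_0$,
\[
c_t^\top x_s^*=(\sigma_t-\sigma_s)(\rho_s-\rho_{t+1})
\frac{p^*_{2,s}}{p^*_{1,t+1}}\ge0,
\]
because the first two factors are both nonnegative for $s>t$ and both
nonpositive for $s\le t$. Thus $V(c_t;\Phi^*)=0$. For $t$ in block $k$, the
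coefficients of $p_i$ and $v_i$ in $c_t$ are of order $2^{k(a_i-1)}$ and
$2^{ka_i}$, respectively. Lemma~\ref{lem:violation} gives
\begin{equation}\label{eq:Vct}
V(c_t;\Phi)\lesssim\sum_{i=1}^22^{k(a_i-1)}|\Delta_i|+2^{ka_2}\eps .
\end{equation}

\textit{Two normals per block suffice:} Let $t'$ and $t''$ be the first and last
times of block $k$. Within this block, $p^*_{1,t+1}c_t$ is an affine function of
the increasing quantity $\rho_{t+1}$, and $p^*_{1,t+1}$ varies by a bounded
factor. So $c_t$ is a combination of $c_{t'}$ and $c_{t''}$ with bounded
nonnegative coefficients. Consequently,
\[
\sum_{t=t'}^{t''}(c_t^\top x_t^1)_-\lesssim V(c_{t'};\Phi)+V(c_{t''};\Phi).
\]
Let $k_1$ be the block of $t_0+N-1$, so that $2^{k_1}\asymp N$. Sum over
$k_0\le k\le k_1$ and use \eqref{eq:telescope} and \eqref{eq:Vct}. The sums are
geometric because $a_i>1$. Inserting \eqref{eq:Delta} with $L=k_1+L_0$, where
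$L_0\ge0$, gives
\[
\kappa\lesssim2^{-L_0(a_1-1)}+2^{L_0}N^{a_2}\eps ,
\]
with a constant independent of $L_0$. Fix $L_0$ so large that the first term,
including this constant, is at most $\kappa/2$. Then $\eps\gtrsim N^{-a_2}$.

\textit{Polytopes:} For $N\le M$, we used only the normals $c_{t'}$, $c_{t''}$,
and \eqref{eq:pin}, with block indices up to $\log_2M+O(1)$. Let $\X_M$ be
defined by $|c^\top x|\le J(c;\Phi^*)$ for these normals and the four coordinate
directions. The proofs of $\gamma_\infty=1$ and of the lower bound apply without
change.
\end{proof}

\subsection{Polytopic Constraints}
The preceding construction needs new facets for every time scale. We now give
one in which a fixed set of facets is reused at all scales. Consider five triple
integrators, with state $x=(y,p,v)\in\R^{15}$ and
\begin{equation}\label{eq:triple}
y^+=y+p,\qquad p^+=p+v,\qquad v^+=v+u .
\end{equation}
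\begin{theorem}\label{th:poly}
There is $a_0$ such that the following holds for every real $a\ge a_0$. For the
plant \eqref{eq:triple}, there are a box $\X$ and parallelotopes $\U$ and $\W$,
all symmetric and satisfying Assumption~\ref{as:main}, such that
$\gamma_\infty=1$ and
\[
\eps_N\asymp N^{-a},\qquad N\ge15 .
\]
\end{theorem}

We first describe the instance. Define the \emph{knots}
\[
(t_0,\dots,t_4)=(100,115,132,152,174),\quad t_{k+5}=2t_k .
\]
The lengths $T_k=t_{k+1}-t_k$ are increasing, and
\begin{equation}\label{eq:ratio}
t_{k+2}/t_k\le1.322,\qquad k\ge0 .
\end{equation}
Put $\tau_k=T_k/T_{k+1}$, which has period five. Coordinates of $\R^5$ are
indexed modulo five. For a small $\beta>0$, let
\[
p^*_{t_k}=\beta^ke_k,
\]
and let $p^*$ be affine between consecutive knots. Thus the five coordinates
take turns, and each turn is longer and smaller than the preceding one. Set
$y_t^*=-\sum_{s\ge t}p_s^*$, and define $v^*,u^*$ by \eqref{eq:triple}. The input
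is zero except for
\begin{align}
u^*_{t_{k+1}-1}&=(\beta^k/T_k)\,d_k,\label{eq:kick}\\
d_k&=e_k-\beta(1+\tau_k)e_{k+1}+\beta^2\tau_ke_{k+2}.\nonumber
\end{align}
Note that $d_{k+5}=d_k$. For small $\beta$, the reference is summable and
$D=[d_0\ \cdots\ d_4]$ is invertible.

The reference states span $\R^{15}$. Indeed, $v^*$ is constant on
$[t_k,t_{k+1})$ and proportional to $\beta e_{k+1}-e_k$, and these vectors span
$\R^5$. On such an interval, the state, its first difference, and its second
difference have the forms $(\cdot,\cdot,v^*)$, $(\cdot,v^*,0)$, and $(v^*,0,0)$.
We may therefore take $\W$ from \eqref{eq:W}.

Define the output $o=(p,D^{-1}u)$ and the map $\Theta x=-(y,D^{-1}v)$. Then
\begin{equation}\label{eq:total}
o(x,u)=\Theta x-\Theta(Ax+Bu).
\end{equation}
For every response, the outputs of the $n$ trajectories therefore sum to
\[
\bar o=\Theta\bar w,\qquad \bar w=\textstyle\sum_lg_l .
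\]
The reference has $o_t^*\ge0$, and $\bar o>0$. The constraints are $|o|\le\bar o$,
together with bounds on the entries of $y$ and $v$ equal to twice their
tightenings under $\Phi^*$. Then $\gamma(\Phi^*)=1$. No response has a smaller
level, since the outputs sum to $\bar o$. Hence $\gamma_\infty=1$.

The central step is that a trajectory can stop in finite time only by making the
output negative.
\begin{lemma}\label{lem:stop}
Let $\beta>0$ be sufficiently small. If a trajectory starts from $x^*_{t_0}$ at
time $t_0$ and vanishes for $t\ge t_L$, where $L\ge3$, then
\[
\sum_{t\ge t_0}\one^\top(o_t)_-\gtrsim\beta^L/t_L .
\]
\end{lemma}
\begin{proof}
We construct a multiplier $q(t)\in\R^5$ as an entrywise minimum of parabolas and
then sum by parts. Constants called $C$ in this proof are absolute.

\textit{The parabolas:} By \eqref{eq:kick}, the slope of $\one^\top p^*$ jumps at
$t_{k+1}$ by
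\[
\mu_{k+1}=(\beta^k/T_k)(1-\beta)(1-\beta\tau_k)>0 .
\]
Since $p^*$ tends to zero,
\begin{equation}\label{eq:mass}
\one^\top p_s^*=\sum_{l:\,t_l>s}\mu_l(t_l-s).
\end{equation}
Let $\eta=\beta^{L+2}t_{L+1}$ and define
\begin{align*}
G(t,s)&=\tfrac12\sum_{l:\,t_l>s}\mu_l(t_l-s)(t_l-t)^2-\eta t,\\
Q_k(t)&=\beta^{-k}G(t,t_k),\qquad0\le k\le L+1 .
\end{align*}
The function $G(t,\cdot)$ is affine between knots, and its slope jumps by
$\frac12\mu_{k+1}(t_{k+1}-t)^2\ge0$ at $t_{k+1}$. Writing this jump in terms of
the values at $t_k,t_{k+1},t_{k+2}$ gives, for $0\le k\le L-1$,
\begin{equation}\label{eq:three}
Q_k-\beta(1+\tau_k)Q_{k+1}+\beta^2\tau_kQ_{k+2}\ge0 .
\end{equation}

By \eqref{eq:mass}, the weights $\beta^{-k}\mu_l(t_l-t_k)$, $l>k$, sum to one. So
$Q_k(t)-t^2/2$ is affine in $t$. The weight with index $l$ is at most
$(l-k)\beta^{l-k-1}$, because the $T_k$ increase. Moreover,
$t_l\le2^{l-k}t_k$ and $\eta\beta^{-k}\le\beta t_k$. For $\beta\le1/8$ and
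$t\ge0$, it follows that $Q_k(t)$ differs from $\frac12(t-t_{k+1})^2$ by at most
$C\beta(t^2+t_k^2)$. Enlarging $C$, we get
\begin{equation}\label{eq:near}
\big|Q_k(t)-\tfrac12(t-t_{k+1})^2\big|
\le C\beta\big(t^2+(t-t_{k+1})^2\big).
\end{equation}

\textit{The multiplier:} For $t\ge t_0$, define
\[
q_i(t)=\min\{Q_k(t)\mid 0\le k\le L+1,\ k\equiv i\bmod5\}.
\]
Each $q_i(t)-t^2/2$ is concave. Hence
\begin{equation}\label{eq:concave}
z_t:=\one-\big(q(t+1)-2q(t)+q(t-1)\big)\ge0 .
\end{equation}
For each $i$, one of the points $t_{k+1}$ in the minimum lies within distance $t$
of $t$. Thus \eqref{eq:near} gives $|q_i(t)|\le Ct^2$ for small $\beta$.

Next, suppose that $0\le l\le L+1$ and
\begin{equation}\label{eq:window}
0.752\le t/t_{l+1}\le1.005 .
\end{equation}
Then $|t-t_{l+1}|\le0.248\,t_{l+1}$. The other points $t_{k+1}$ with
$k\equiv l$ are at most $t_{l+1}/2$ or at least $2t_{l+1}$, so their distance
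from $t$ is at least $0.252\,t_{l+1}$. By \eqref{eq:near}, for all $\beta$ below
an absolute threshold, \eqref{eq:window} implies $q_l(t)=Q_l(t)$.

We now show that
\begin{equation}\label{eq:dualcone}
D^\top q(t)\ge0,\qquad t_0\le t\le t_L .
\end{equation}
Fix a coordinate $i$. Suppose first that $|t/t_{k+1}-1|\le0.005$ for some
$k\equiv i$ with $k\ge0$. Then $k\le L-1$. By \eqref{eq:ratio}, condition
\eqref{eq:window} holds for $l=k,k+1,k+2$. So $d_i^\top q(t)$ equals the left
side of \eqref{eq:three} and is nonnegative. Otherwise,
$|t-t_{k+1}|\ge t/201$ for all $k\equiv i$. Then \eqref{eq:near} gives
$d_i^\top q(t)\ge(\frac12\,201^{-2}-C\beta)t^2$, which is nonnegative for small
$\beta$.

\textit{Summation by parts:} For the given trajectory, put
\[
\omega_t=q(t+1)^\top p_t-q(t)^\top p_{t+1}.
\]
Since $u_{t-1}=p_{t+1}-2p_t+p_{t-1}$, we have
\[
\omega_t-\omega_{t-1}=(\one-z_t)^\top p_t-q(t)^\top u_{t-1}.
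\]
Summing and using $\omega_{t_L}=0$ yields
\begin{equation}\label{eq:parts}
\sum_{t=t_0+1}^{t_L}\!\big(z_t^\top p_t+q(t)^\top u_{t-1}\big)
=\omega_{t_0}+\sum_{t>t_0}\one^\top p_t .
\end{equation}
We evaluate the right side. The initial state fixes $p_{t_0}$, $p_{t_0+1}$, and
$\sum_{t\ge t_0}p_t=-y_{t_0}$ at their reference values. With $b_l=t_l-t_0$,
equation \eqref{eq:mass} gives
\[
\sum_{t>t_0}\one^\top p_t=\tfrac12\sum_{l\ge1}\mu_lb_l(b_l-1).
\]
For $t\in\{t_0,t_0+1\}$, condition \eqref{eq:window} holds for $l=0,1$. Hence
$q(t)^\top p_s^*=G(t,s)$ for $s\in[t_0,t_1]$, and
\begin{align*}
\omega_{t_0}&=G(t_0+1,t_0)-G(t_0,t_0+1)\\
&=-\tfrac12\sum_{l\ge1}\mu_lb_l(b_l-1)-\eta .
\end{align*}
The right side of \eqref{eq:parts} is therefore $-\eta$.

On the left side, $q^\top u=(D^\top q)^\top D^{-1}u$. By \eqref{eq:concave} and
\eqref{eq:dualcone}, the left side is a combination of the entries of the outputs
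$o_t$ with coefficients in $[0,Ct_L^2]$. Thus
$\eta\le Ct_L^2\sum_t\one^\top(o_t)_-$, which proves the lemma.
\end{proof}

\textit{Proof of Theorem~\ref{th:poly}:} Put $a=1+5\log_2(1/\beta)$. As $\beta$
ranges over all sufficiently small values, $a$ ranges over a half-line. Since
$t_L\asymp2^{L/5}$, we have $\beta^L/t_L\asymp t_L^{-a}$.

\textit{Lower bound:} Let $\Phi$ have FIR horizon $N$ and level $1+\eps$. Apply
Lemma~\ref{lem:violation} to each entry of $o$. The total of this entry does not
depend on the response, and the reference is nonnegative. Hence the trajectory
$\xi^1$ satisfies $\sum_t(o_t)_-\le\eps\bar o/2$. Lemma~\ref{lem:stop}, with the
least $L\ge3$ such that $t_L\ge t_0+N$, gives $\eps\gtrsim N^{-a}$.

\textit{Upper bound:} Let $\chi_k$ be the function that is affine between knots,
equals one at $t_k$, and vanishes at all other knots. Put
$H_k=\sum_t\chi_k(t)\asymp t_k$. Then $p^*=\sum_k\beta^k\chi_ke_k$. For large
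$L$, define
\[
p=\sum_{k\le L}\beta^k\chi_ke_k+\frac{\chi_L}{H_L}\sum_{k>L}\beta^kH_ke_k .
\]
Let $y_t=-\sum_{s\ge t}p_s$, and define $v,u$ by \eqref{eq:triple}. The sequence
$p$ is nonnegative and has the same sum as $p^*$. The trajectory has the
reference states at all times before $t_{L-1}$, in particular at
$s_1,\dots,s_n$, and it vanishes from $t_{L+1}$ on. It thus defines a response
with FIR horizon $t_{L+1}$ and the same tightenings of $p$ as $\Phi^*$.

The second differences of $\chi_k$ have total size $\lesssim1/t_k$. Therefore
\[
\|u-u^*\|_1\lesssim\sum_{k>L}\beta^k\Big(\frac1{t_k}+\frac{t_k}{t_L^2}\Big)
\lesssim\frac{\beta^L}{t_L}.
\]
Also, $\|y-y^*\|_1+\|v-v^*\|_1\lesssim\beta^Lt_L^2\to0$, so the bounds on $y$ and
$v$ hold for large $L$. Hence $\eps_{t_{L+1}}\lesssim t_L^{-a}$. Monotonicity of
$\eps_N$ extends this bound to all $N$. \hfill$\blacksquare$

\subsection{Consequences for Tube-MPC and Nonlinear Control}
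The terminal conditions of the FIR-constrained MPC scheme in~\cite{Sieber2022}
require $\X\ominus\F_x$ and $\U\ominus\F_u$ to be nonempty. For symmetric convex
sets, this means $\F_x\subseteq\X$ and $\F_u\subseteq\U$. Consider an instance of
Theorem~\ref{th:poly} with the disturbance set $(1-\delta)\W$, where
$\delta\to0$. An infinite horizon tube fits with relative margin $\delta$. Yet
the scheme is infeasible at \emph{every} state unless $N\gtrsim\delta^{-1/a}$,
even if the tubes are optimized online. Theorem~\ref{th:convex} gives the same
conclusion with $a=a_2$, which can be arbitrarily close to one. In the other
direction, Theorem~\ref{th:sum} shows that on every instance a horizon
$N=o(1/\delta)$ suffices for a tube to fit at relative margin $\delta$.

For the polytopic instances, nonlinear control does not restore an exponential
rate. We use a variant of the notion of fading memory in~\cite{Boyd1985}.
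\begin{definition}[Stationary closed loop]
A \emph{stationary closed loop} is a map $\Psi=(\Psi_x,\Psi_u)$ on disturbance
histories $\mathbf w=(w_1,w_2,\dots)\in\W^{\mathbb N}$, listed with the most
recent entry first, such that
\[
\Psi_x(w,\mathbf w)=A\Psi_x(\mathbf w)+B\Psi_u(\mathbf w)+w
\]
for all $w\in\W$ and all $\mathbf w$. It has \emph{level} $\gamma$ if its values
lie in $\gamma(\X\times\U)$. It has \emph{memory} $N$ if it depends only on
$w_1,\dots,w_N$. It has \emph{exponentially fading memory} if there is
$\lambda<1$ such that $\|\Psi(\mathbf w)-\Psi(\mathbf w')\|\lesssim\lambda^N$
whenever the first $N$ entries of $\mathbf w$ and $\mathbf w'$ agree.
\end{definition}
Every response defines the stationary closed loop
$\Psi(\mathbf w)=\sum_j\Phi^jw_{j+1}$. In particular, $\Phi^*$ defines a linear
one of level one.

\begin{proposition}\label{pr:nonlinear}
In the instances of Theorem~\ref{th:poly}, every stationary closed loop with
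memory $N$ and level $\gamma$ satisfies $\gamma-1\gtrsim N^{-a-1}$. No stationary
closed loop of level one has exponentially fading memory.
\end{proposition}
\begin{proof}
Let $\bar{\mathbf w}$ be the history that is constantly $\bar w$. Then
$(\bar x,\bar u)=\Psi(\bar{\mathbf w})$ satisfies
$\bar x=A\bar x+B\bar u+\bar w$. By \eqref{eq:total}, its output is
$\Theta\bar w=\bar o$, so $\gamma\ge1$.

Obtain $\mathbf w^j$ from $\bar{\mathbf w}$ by replacing entry $j+1$ with
$\bar w-g_1\in\W$. The differences
\[
\xi_{t_0+j}=\Psi(\bar{\mathbf w})-\Psi(\mathbf w^j),\qquad j\ge0,
\]
form a trajectory that starts from $g_1=x^*_{t_0}$. Its outputs satisfy
$o_t\ge\bar o-\gamma\bar o$. If $\Psi$ has memory $N$, this trajectory vanishes
after $N$ steps. Lemma~\ref{lem:stop} then gives $N(\gamma-1)\gtrsim N^{-a}$.

If $\Psi$ has level one and exponentially fading memory, then $o_t\ge0$ and
$\|x_{t_0+N}\|\lesssim\lambda^N$. Switching to the deadbeat gain $K$ at time
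$t_0+N$ gives a trajectory that vanishes after $N+n$ steps and has
$\sum_t\one^\top(o_t)_-\lesssim\lambda^N$. For large $N$, this contradicts
Lemma~\ref{lem:stop}.
\end{proof}

\section{CONCLUSIONS}\label{sec:concl}
For controllable plants with compact convex data, the loss caused by the FIR
constraint on SL-DRS is $o(1/N)$, and no larger exponent holds for all such
instances. For polytopic constraints, the loss is exponentially small in the
absence of invariant zeros on the unit circle, but it can be polynomial when
they are present. In our polytopic instances, every stationary closed loop that
meets the constraints must forget past disturbances more slowly than
exponentially. We have not determined the slowest rate for a fixed polytopic
instance. The threshold $a_0$ produced by the proof of Theorem~\ref{th:poly} is
large, and the range between it and the bound $o(1/N)$ remains open. We also do
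not know whether polytopic instances converge exponentially when all of their
zeros on the unit circle are simple.

\end{document}
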